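\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\polyL}{\mathsf{polyL}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{datamodel}{Data Model}

\begin{document}
\title{Exact Outlier Recovery under the Null Space Property\\ Is Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Innovation search, least absolute deviations and basis pursuit locate gross
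errors by minimizing an $\ell_1$-norm. They succeed against every small set of
errors when a null space property holds. Under stronger conditions, such as
restricted isometry or expansion, logarithmically many rounds of linear algebra
can replace the linear program. We show that the null space property permits no
such replacement, unless every polynomial-time computation can be done in
polylogarithmic space. The obstruction applies to the recovery task, whatever
the decoder. It holds for noiseless data, for small integer errors, and for
instances of length $N$ on which $\ell_1$-minimization corrects any
$N^{1-o(1)}$ errors, many more than are present. Under an exponential
sequentiality assumption, polynomially many rounds are needed even when
$\ell_1$-minimization corrects a constant fraction of errors. Under that
assumption, no variant of iteratively reweighted least squares has a
dimension-free global convergence rate under the null space property. The proof
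stores a reversible computation in a chain of lossless condensers. Along the
chain, the mass of the largest entries of every signed vector is nearly
conserved.
\end{abstract}

\section{Introduction}
Robust Principal Component Analysis (PCA) asks for a subspace $\calU$ that
contains most of the columns of a data matrix $D$. The iSearch method of Rahmani
and Li~\cite{RL19} approaches this task through the \emph{direction of
innovation} of a column $d$, which is the solution of
\begin{equation}\label{eq:search}
\min_c\ \|D^Tc\|_1\quad\text{subject to}\quad c^Td=1 .
\end{equation}
Their noiseless guarantees rest on one fact: when $d$ is an outlier, this
direction is exactly orthogonal to $\calU$.

The price is an iterative solver. The same authors later proposed a closed-form
method, obtained by using a quadratic cost in~\eqref{eq:search}, and showed that
it has comparable guarantees on random data~\cite{RL21}. Much work on robust
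regression and sparse recovery has the same goal, namely to keep the guarantees
of the linear program while using only a few rounds of linear algebra. This
raises a basic question.
\begin{quote}
\emph{If $\ell_1$-minimization is guaranteed to find the outliers, with a wide
margin and wherever they are placed, can some method find them in a few rounds?}
\end{quote}
We give a negative answer under complexity assumptions. It suffices to consider
inliers on a hyperplane. Let $H_k(x)$ denote the largest $\ell_1$-mass of a
vector $x$ on a set of at most $k$ coordinates. We call a subspace of $\R^N$
\emph{$\delta$-stable} if each of its vectors satisfies
\begin{equation}\label{eq:stable}
H_{\delta N}(x)\le \tfrac1{10}\|x\|_1 .
\end{equation}

\begin{datamodel}\label{dm:pca}
The data is $D=[\,d\ \ d_1\ \cdots\ d_N\,]$, where the marked column $d$ lies
outside an unknown hyperplane $\calU$. Write $d_j=u_j+e(j)\,d$ with
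$u_j\in\calU$. The vectors $u_j$ span $\calU$, and the subspace of all vectors
$(c^Tu_j)_{j=1}^N$ is $\delta$-stable. At most $\delta N$ of the columns $d_j$
are outliers, i.e., have $e(j)\ne0$. The task is to find $\calU$, or to list the
outliers.
\end{datamodel}

Eliminating the unknown hyperplane gives the usual sparse recovery
problem~\cite{CT05}, in which~\eqref{eq:stable} is the stable null space
property~\cite{CDD09}.

\begin{datamodel}\label{dm:cs}
The data is a matrix $\Phi$ with $N$ columns and a vector $b=\Phi e$. The kernel
of $\Phi$ is $\delta$-stable and $\|e\|_0\le\delta N$. The task is to find $e$.
\end{datamodel}

Linear programming solves both tasks. If $x$ satisfies~\eqref{eq:stable} and
$\|e\|_0\le\delta N$, then
\begin{equation}\label{eq:sharp}
\|e+x\|_1\ge\|e\|_1+\|x\|_1-2H_{\delta N}(x)\ge\|e\|_1+\tfrac45\|x\|_1 .
\end{equation}
Hence, in Data Model~\ref{dm:cs}, $e$ is the unique solution of least
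$\ell_1$-norm. In Data Model~\ref{dm:pca}, let $c_0\perp\calU$ satisfy
$c_0^Td=1$. A feasible point of~\eqref{eq:search} has the form $c=c_0+c'$ with
$c'\perp d$, and then $c^Td_j=e(j)+c'^Tu_j$. By~\eqref{eq:sharp}, the normal
vector $c_0$ is the unique direction of innovation of $d$.

\textbf{Summary of Contributions:}
\begin{itemize}
\item We convert any reversible circuit into a matrix with the null space
property such that exact sparse recovery evaluates the circuit
(Theorem~\ref{thm:sim}). This result is unconditional.
\item Both recovery tasks are $\Ptime$-hard under polylogarithmic-space
reductions, even for $\delta=N^{-o(1)}$ (Theorem~\ref{thm:phard}). The
measurement matrix depends only on the input length.
\item Under an exponential sequentiality assumption, a constant $\delta$ already
forces $N^{\Omega(1)}$ rounds (Theorem~\ref{thm:const} and
Corollary~\ref{cor:rounds}).
\end{itemize}
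To our knowledge, these are the first depth lower bounds for general decoders
under the null space property.

\subsection{Notation}
Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\|x\|_0$ counts nonzero
entries. The function $H_k$ is a seminorm bounded by $\|\cdot\|_1$. The
indicator vector of an element $w$ is $\mathbf 1_w$. A map $\pi:\Sigma\to\Gamma$
between finite sets acts on $\mu\in\R^\Sigma$ by
$(\pi\mu)(\lambda)=\sum_{w:\pi(w)=\lambda}\mu(w)$. This action does not increase
the $\ell_1$-norm.

Boolean circuits have fan-in two. The class of languages decidable in
polylogarithmic space is $\polyL$, and it is widely conjectured that
$\Ptime\not\subseteq\polyL$. Polylogarithmic space and uniform circuits of
polylogarithmic depth simulate each other~\cite{Bor77}. A \emph{reversible
circuit} has $W$ wires and $T\ge1$ gates. Each gate permutes the possible values
of at most three wires. The output $\calC(\xi)$ on the input $\xi\in\{0,1\}^W$
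is the final value of a designated wire of the last gate.

\section{Related Works}
Robust subspace recovery is surveyed in~\cite{LM18}. Hardt and
Moitra~\cite{HM13} gave evidence that it is intractable when the inliers are
few. Our instances lie in a regime that is solvable in polynomial time, and the
resource in question is the number of sequential steps. The reciprocal of the
value of~\eqref{eq:search} is also known as the $\ell_1$ sensitivity of $d$. The
sequential cost of approximating it was studied in~\cite{PWZ23}.

\subsection{Review of Fast Decoders}
If $\Phi$ has the restricted isometry property, CoSaMP~\cite{NT09} and iterative
hard thresholding~\cite{BD09} shrink the error by a constant factor per round.
Sparse matching pursuit does the same for lossless expanders~\cite{BIR08}. The
null space property is strictly weaker than restricted isometry, even up to a
change of the rows~\cite{CCW16}.

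Iteratively reweighted least squares (IRLS) was analyzed under the null space
property in~\cite{DDFG10}. Global linear convergence was proved for basis
pursuit in~\cite{KMS21} and for robust regression in~\cite{PKV22}. The
contraction factors in these global results tend to one as the dimension grows.
For arbitrary matrices, $\tilde O(N^{1/3})$ least squares solves approximate the
$\ell_1$ objective to constant accuracy~\cite{EV19}. Our results indicate that
some dependence on the dimension is unavoidable.

\subsection{Connection and Contrast to the Hardness of Linear Programming}
Linear programming is $\Ptime$-hard~\cite{DLR79}. The closest work to ours is by
Kalai, Raz and Regev~\cite{KRR16}. Using the no-signaling proofs
of~\cite{KRR14}, they showed that approximate linear programming over a fixed
polyhedron is $\Ptime$-hard under polylogarithmic-space reductions.

Hardness of an objective does not imply hardness of recovery. A decoder may
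ignore the objective, and it is promised that~\eqref{eq:stable} holds for every
kernel vector and every set of coordinates. We borrow from~\cite{KRR14,KRR16}
the idea of using the marginals of local views of a low-degree extension as
variables. We open that extension one coordinate at a time, as in the sum-check
protocol~\cite{LFKN92}. The analysis differs. Our vectors are signed, and we
must control all supports, including those unrelated to the true computation.

Three further tools come from earlier work. Lemma~\ref{lem:jets} uses the
argument of Kalev and Ta-Shma~\cite{KT22}. The count of collisions in
Lemma~\ref{lem:conserve} follows Berinde et al.~\cite{BGIKS08}.
Lemma~\ref{lem:spread} is a sparse and derandomized relative of the embedding of
$\ell_p$ into $\ell_1$ by stable random variables~\cite{JS82}.

\begin{algorithm}
\caption{Evaluating a Reversible Circuit by Exact Recovery}\label{alg:red}
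\textbf{Input.} A reversible circuit $\calC$ and its input $\xi$.

\textbf{1. Chain.} From $\calC$, form the matrix $A$ of the
system~\eqref{eq:chain} and the readout vector $v$.

\textbf{2. Fingerprints.} From $\xi$, form the right-hand side $a_\xi$
of~\eqref{eq:chain}.

\textbf{3. Spreading.} Form $\Phi$, $b_\xi$ and $\omega$ by~\eqref{eq:phi}.

\textbf{4. Recovery.} Run any decoder for Data Model~\ref{dm:cs} on
$(\Phi,b_\xi)$ to obtain $e$.

\textbf{Output.} The bit $\omega^Te$.
\end{algorithm}

\section{Proposed Approach}\label{sec:approach}
Algorithm~\ref{alg:red} summarizes the reduction. This section defines its
ingredients.

\subsection{An Illustrative Example}
The usual gate-by-gate encoding cannot work. Suppose that $\Phi$ is fixed, that
$b$ is an affine function of the input bits, and that each signal has at most
$\delta N/4$ nonzero entries. Varying two input bits gives
$b_{00}+b_{11}=b_{01}+b_{10}$. Then $e_{00}+e_{11}-e_{01}-e_{10}$ is a kernel
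vector with at most $\delta N$ nonzero entries, so it vanishes. Thus $e$ is
affine in the input, and none of its coordinates is even the conjunction of two
bits. The encoding must therefore avoid short linear relations between states.

We use hashing for this purpose. Let $f_0,f_1$ be polynomials over a prime field
$\F$, and consider the maps
\begin{equation}\label{eq:fold}
\pi_\rho(f_0,f_1)=f_0+(X-\rho)^hf_1,\qquad \rho\in\F .
\end{equation}
When $h$ is small compared with the degrees, such a map nearly halves the length
of the data. There are only $|\F|$ maps. Yet on every set of $|\F|^{h/2-1}$
pairs, a typical map is almost injective. It follows that $H_k(\pi_\rho\mu)$ is
close to $H_k(\mu)$ on average, for every signed vector $\mu$ and for $k$ much
larger than the number of maps. We join many such steps in a chain. A kernel
vector has $H_k=0$ at the start of the chain, so its $H_k$ stays small
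throughout.

\subsection{Building the Chain}\label{sec:chain}
Fix an integer $m\ge1$ and a prime $q$ with $2^m\lfloor\log q\rfloor\ge W$. Let
$\F=\F_q$ and $h=2m+6$. Let $\calP_j$ be the space of polynomials in $\F[X]$ of
degree at most $jh$.

\emph{States.} A state is a vector $s=(s_z)_{z\in\{0,1\}^m}$ over $\F$. Each
cell $s_z$ stores $\lfloor\log q\rfloor$ wires as a binary integer. A gate
touches a set $Z$ of at most three cells. It acts on them by a permutation $g$
of $\F^Z$, which we take to fix the tuples that encode no wire values. Let $s^0$
encode $\xi$, and let $s^t$ be the state after gate $t$.

\emph{Fingerprints.} Let $\hat s$ be the multilinear polynomial in $m$ variables
with $\hat s(z)=s_z$ on $\{0,1\}^m$. A \emph{seed} is a vector $\rho\in\F^m$.
Put $y_i=(X-\rho_i)^h$. For a binary string $\tau$ of length at most $m$, define
\[
F_\tau(s,\rho)=\hat s(\tau,y_{|\tau|+1},\dots,y_m)\in\calP_{m-|\tau|}.
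\]
This is linear in $s$. We call $F_\emptyset$ the fingerprint. At the other
extreme, $F_z=s_z$ when $|z|=m$.

\emph{Lists and symbols.} Fix a gate $(Z,g)$. Let $Z_i$ be the set of prefixes
of length at most $i$ of the strings in $Z$. For $0\le i\le m$, the
\emph{list} at level $i$ is
\[
\Lambda_i(s,\rho)=\big(F_\tau(s,\rho)\big)_{\tau\in Z_i}\in
\Gamma_i:=\prod_{\tau\in Z_i}\calP_{m-|\tau|}.
\]
The list at level $0$ is the fingerprint, and does not depend on the gate. Now
let $i\in[m]$ and $\tau\in Z_{i-1}$. Multilinearity gives
$F_\tau=f_{\tau,0}+y_if_{\tau,1}$, where $f_{\tau,0}$ and $f_{\tau,1}$ do not
involve $\rho_i$. These coefficients form the \emph{symbol}
\[
\Pi_i(s,\rho)=(f_{\tau,0},f_{\tau,1})_{\tau\in Z_{i-1}}\in
\Sigma_i:=\prod_{\tau\in Z_{i-1}}\big(\calP_{m-|\tau|-1}\big)^2 ,
\]
which is independent of $\rho_i$.

\emph{Maps.} The following maps are defined on the whole of $\Sigma_i$ or
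$\Gamma_m$, including the elements that come from no state.
\begin{itemize}
\item The map $\alpha_{i,\rho}:\Sigma_i\to\Gamma_{i-1}$ has the entry
$f_{\tau,0}+y_if_{\tau,1}$ at each $\tau\in Z_{i-1}$.
\item The map $\beta_{i,\rho}:\Sigma_i\to\Gamma_i$ has the same entries on
$Z_{i-1}$. At a prefix $(\tau,j)$ of length $i$, where $j\in\{0,1\}$, it has the
entry $f_{\tau,0}+jf_{\tau,1}$.
\item The map $\Theta_\rho:\Gamma_m\to\Gamma_m$ reads the entries
$\lambda_Z\in\F^Z$ of a list $\lambda$. It regards
$\Delta=g(\lambda_Z)-\lambda_Z$ as a state supported on $Z$, and returns
$\lambda+\Lambda_m(\Delta,\rho)$.
\end{itemize}
The entries of $\Theta_\rho(\lambda)$ on $Z$ are $g(\lambda_Z)$, and they
determine $\Delta$. So $\Theta_\rho$ is a bijection. If the gate maps $s$ to
$s'$, then by construction
\begin{equation}\label{eq:consistent}
\alpha_{i,\rho}\big(\Pi_i(s,\rho)\big)=\Lambda_{i-1}(s,\rho),\qquad
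\beta_{i,\rho}\big(\Pi_i(s,\rho)\big)=\Lambda_i(s,\rho),\qquad
\Theta_\rho\big(\Lambda_m(s,\rho)\big)=\Lambda_m(s',\rho).
\end{equation}

\emph{Layers.} Gate $t$ contributes the following $2m$ layers, in the order
shown. A layer with direction $i$ has the alphabet $\Sigma_i$.
\[
\begin{array}{l|c|c|c|c}
 & \text{direction} & \text{incoming map} & \text{outgoing map} & \text{state}\\ \hline
\text{opening} & i=1,\dots,m-1 & \alpha_{i,\rho} & \beta_{i,\rho} & s^{t-1}\\
\text{applying the gate} & i=m & \alpha_{m,\rho} & \Theta_\rho\circ\beta_{m,\rho} & s^{t-1}\\
\text{closing} & i=m,\dots,1 & \beta_{i,\rho} & \alpha_{i,\rho} & s^{t}
\end{array}
\]
Number all the layers $l=1,\dots,L$, where $L=2mT$, and call their maps
$\inn_{l,\rho}$ and $\out_{l,\rho}$.

\emph{The linear system.} The unknown real vector $\mu$ consists of blocks
$\mu_{l,\rho}$, each indexed by the alphabet of layer $l$. If layer $l$ has
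direction $i$, then seeds that differ only in $\rho_i$ name the \emph{same}
block. Each layer therefore has $q^{m-1}$ blocks. For every $\rho\in\F^m$ and
$1\le l<L$ we impose
\begin{equation}\label{eq:chain}
\inn_{1,\rho}\,\mu_{1,\rho}=\mathbf 1_{F_\emptyset(s^0,\rho)},\qquad
\inn_{l+1,\rho}\,\mu_{l+1,\rho}-\out_{l,\rho}\,\mu_{l,\rho}=0 .
\end{equation}
After deleting the zero rows, write this system as $A\mu=a_\xi$, and let $n$ be
the number of columns of $A$. The matrix $A$ does not depend on $\xi$. Its
entries lie in $\{0,\pm1\}$, and each column has at most $2q$ nonzero entries.

Let $\mu^\xi$ have the block $\mathbf 1_{\Pi_i(s,\rho)}$ at $(l,\rho)$, where
$i$ and $s$ are the direction and the state of layer $l$. This is well defined
because $\Pi_i$ is independent of $\rho_i$. By~\eqref{eq:consistent},
$A\mu^\xi=a_\xi$.

Finally, fix one block in the first closing layer of the last gate. The image of
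a symbol under $\beta_{m,\rho}$ includes the cell that holds the output wire.
Let $v$ be the indicator of those symbols in this block for which the output
wire is $1$. Then $v^T\mu^\xi=\calC(\xi)$.

\subsection{Raising the Tolerated Fraction of Errors}
The matrix $A$ will have the null space property, but of an order that is tiny
compared with $n$. To raise the order, we apply a sparse integer matrix $G$ with
heavy-tailed entries and $G^TG=\sigma I$, given by Lemma~\ref{lem:spread}.
Define
\begin{equation}\label{eq:phi}
\Phi=\begin{bmatrix}\sigma I-GG^T\\ AG^T\end{bmatrix},\qquad
b_\xi=\begin{bmatrix}0\\ \sigma a_\xi\end{bmatrix},\qquad
e_\xi=G\mu^\xi,\qquad \omega=Gv/\sigma .
\end{equation}
The sparsity of $G$ keeps $e_\xi$ sparse. At the same time, $G$ spreads each
kernel vector of $A$ over a fraction of the coordinates that depends only on
$m$.

\section{Theoretical Studies}
This section states the results and discusses them. Complete proofs are in the
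Appendix.

\subsection{Simulation of Reversible Circuits}
For $m\ge1$, put $\nu=200m^3$ and $\delta_m=(500\nu)^{-\nu}$.

\begin{theorem}\label{thm:sim}
Let $\calC$ be a reversible circuit with $W$ wires and $T$ gates. Let $m\ge1$,
and let $q$ be a prime with
\begin{equation}\label{eq:q}
q\ge(2^{12}m^5T)^4,\qquad q\ge1/\delta_m,\qquad 2^m\lfloor\log q\rfloor\ge W .
\end{equation}
There are an integer $N$ with $q^m\le N\le q^{154m^3}$, a matrix $\Phi$ with $N$
columns and at most $2N$ rows, a rational vector $\omega$, and vectors
$b_\xi,e_\xi$ for each $\xi\in\{0,1\}^W$, such that the following hold.
\begin{enumerate}
\item[(a)] The kernel of $\Phi$ is $\delta_m$-stable.
\item[(b)] $\Phi e_\xi=b_\xi$ and $\|e_\xi\|_0\le N/q\le\delta_mN$.
\item[(c)] $\omega^Te_\xi=\calC(\xi)$.
\item[(d)] The entries of $\Phi$, $b_\xi$ and $e_\xi$ are integers of absolute
value at most $N^2$.
\item[(e)] Given $\calC$, $m$ and $q$, one can compute $\Phi$, $\omega$ and the
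map $\xi\mapsto b_\xi$ in space $(\log N)^{O(1)}$. As a function of $\xi$, each
entry of $b_\xi$ has a Boolean circuit of size $(2^m\log q)^{O(1)}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch:} Fix a block and vary the seed coordinate that it
ignores. Its incoming maps then behave like the family~\eqref{eq:fold}, and so
do its outgoing maps. Hence the average of $H_k$ over a layer, with $k=q^{m+1}$,
changes very little from one layer to the next. This gives $A$ the null space
property of order $q^{m+1}$ with constant $\frac12q^{-1/4}$, while $\mu^\xi$ has
at most $q^m$ nonzero entries. So small a constant implies that kernel vectors
are also spread out in some $\ell_p$-norm with $p>1$. The matrix $G$ converts
this into~\eqref{eq:stable}.

The tolerated fraction $\delta_m$ depends only on $m$. A longer computation
requires a larger $q$, but it does not lower $\delta_m$.

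\subsection{Almost Linearly Many Correctable Errors}

\begin{theorem}\label{thm:phard}
Fix $\eta\in(0,1/2)$. Every language in $\Ptime$ reduces in polylogarithmic
space to one instance of the recovery task of Data Model~\ref{dm:cs} with
\[
\delta\ge2^{-(\log N)^{\eta}}\qquad\text{and}\qquad
\|e\|_0\le N\,2^{-(\log N)^{1-\eta}} .
\]
The instance satisfies Theorem~\ref{thm:sim}(d), and $\Phi$ depends only on the
language and the input length. There is also such a reduction to Data
Model~\ref{dm:pca}, with the same $\delta$ and $e$. Consequently:
\begin{enumerate}
\item[(i)] If either task can be solved on these instances in polylogarithmic
space, or by uniform circuits of polylogarithmic depth, then
$\Ptime\subseteq\polyL$.
\item[(ii)] If the matrices $\Phi$ have decoding circuits of polylogarithmic
depth, even ones designed separately for each $\Phi$ at unlimited cost, then
every language in $\Ptime$ has circuits of polylogarithmic depth.
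\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch:} Make the computation reversible and apply
Theorem~\ref{thm:sim}, with $m$ logarithmic in the input length and $\log q$ a
large power of that logarithm.

These instances are far from the threshold at which $\ell_1$-minimization fails.
The linear program would correct any pattern of $N^{1-o(1)}$ errors, and the true
errors are fewer by an almost polynomial factor. Part~(ii) covers precomputed
preconditioners and unrolled networks trained for one matrix.

\subsection{A Constant Fraction of Correctable Errors}
For constant $m$ the reduction has polynomial size and $\delta_m$ is constant.
The circuit may then have $C\log T$ wires, where $C$ is exponential in $m$. A
lookup table for such a circuit has about $T^C$ entries, whereas the recovery
instance has size $T^{O(\log^3C)}$. The next assumption says that parallel
evaluation cannot do vastly better than the table.

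\begin{assumption}\label{as:seq}
There is $\zeta>0$ with the following property. For arbitrarily large constants
$C$ and infinitely many $T$, some reversible circuit with $T$ gates and at most
$C\log T$ wires is not equivalent to any Boolean circuit of size $T^{\zeta C}$
and depth $T^\zeta$.
\end{assumption}

This is an exponential-security version of the sequentiality of iterated
functions used in cryptography~\cite{BBBF18}. An iterated block cipher is a
natural candidate.

\begin{theorem}\label{thm:const}
Under Assumption~\ref{as:seq}, for every $a\ge1$ there are constants
$\delta,\gamma>0$ such that neither recovery task with this $\delta$ is solved
by circuits of size $O(N^a)$ and depth $O(N^\gamma)$. For Data
Model~\ref{dm:cs}, this holds for instances satisfying Theorem~\ref{thm:sim}(d),
and even if the circuit is designed for the given $\Phi$.
\end{theorem}

\noindent\textbf{Proof Sketch:} Apply Theorem~\ref{thm:sim} with
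$m=\lceil\log C\rceil$, and choose $C$ so that $a\log^3C$ is much smaller than
$\zeta C$.

\subsection{Convergence Rates}
\begin{definition}
An \emph{iterative decoder} repeatedly applies a \emph{round} to a memory of
polynomially many bits. A round is an operation with uniform circuits of
polynomial size and polylogarithmic depth.
\end{definition}

Matrix products, sorting, thresholding and weighted least squares
solves~\cite{BGH82,Mul87} can all be used in a round. So the definition covers
IRLS and ADMM for these problems, when their iterates are rounded to
polynomially many bits.

\begin{corollary}\label{cor:rounds}
Consider the number of rounds that an iterative decoder needs in order to return
$\hat e$ with $\|\hat e-e\|_2\le N^{-3}\|e\|_2$ under Data Model~\ref{dm:cs}. If
$\Ptime\not\subseteq\polyL$, this number is not polylogarithmic on the instances
of Theorem~\ref{thm:phard}. Under Assumption~\ref{as:seq}, there is a constant
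$\delta>0$ for which it is $N^{\Omega(1)}$ on infinitely many instances.
\end{corollary}

A dimension-free linear rate would reach this accuracy in $O(\log N)$ rounds,
starting from the least squares solution.

\begin{remark}
Heavy tails are essential. Suppose the kernel also satisfies
$\sqrt N\|x\|_2\le\kappa\|x\|_1$, which is a bounded-variance condition.
By~\eqref{eq:sharp}, the objective then grows at rate $\frac45\sqrt N/\kappa$ in
the Euclidean distance from $e$, and its Lipschitz constant is $\sqrt N$. The
projected subgradient method with geometric step sizes halves the error every
$O(\kappa^2)$ rounds~\cite{Gof77}.
\end{remark}

\begin{remark}
iSearch normalizes the columns before solving~\eqref{eq:search}. The hard
instances can be made to survive this step. Replace $d$ by $(d,0)$, each $d_j$ by
the two columns $(d_j,\pm R)$, and $\calU$ by $\calU\times\R$. The inner
products of a direction with the inlier parts become $x(j)\pm t$, where $x$
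satisfies~\eqref{eq:stable}. Their total mass is at least
$2\max(\|x\|_1,N|t|)$, and the outliers carry at most a fraction $1/10+\delta$
of it. For large $R$ the new column norms agree within a factor $2$. For
$\delta\le1/10$ the fraction therefore stays below $1/2$ after normalization,
and the direction of innovation of the marked column is still the exact normal.
We make no claim about the ranking step of iSearch on these instances.
\end{remark}

\section{Conclusion}
The null space property guarantees that a linear program finds the outliers.
Under the stated assumptions, no method with few rounds can match this
guarantee. Fast substitutes for $\ell_1$-minimization therefore need more from
the data, such as restricted isometry, expansion or bounded variance.

Two questions remain open. The reduction of Theorem~\ref{thm:phard} has
quasi-polynomial size, and we do not know whether it can be made polynomial. The
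bound for constant $\delta$ relies on Assumption~\ref{as:seq}, and we have not
derived it from $\Ptime\not\subseteq\polyL$.

\bigskip
\noindent\textbf{Appendix}

\section{Proofs of the Main Results}
We first state the lemmas and derive the theorems from them. The lemmas are
proved in Section~\ref{sec:lemmas}. In Lemmas~\ref{lem:jets}
to~\ref{lem:nsp}, the parameters satisfy~\eqref{eq:q} and $h=2m+6\le8m$.

\begin{definition}
A finite family of maps $\pi_\rho:\Sigma\to\Gamma$ is
\emph{$(K,\varepsilon)$-isolating} if every nonempty $S\subseteq\Sigma$ with
$|S|\le K$ has an element $w$ such that
$\pi_\rho(w)\notin\pi_\rho(S\setminus\{w\})$ for all but an
$\varepsilon$-fraction of the indices $\rho$.
\end{definition}

\begin{lemma}\label{lem:conserve}
Let $(\pi_\rho)$ be $(K,\varepsilon)$-isolating, where $k\le K$ are positive
integers. For every $\mu\in\R^\Sigma$,
\[
\E_\rho\big|H_k(\pi_\rho\mu)-H_k(\mu)\big|\le(2\varepsilon+k/K)\,\|\mu\|_1 .
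\]
\end{lemma}

\begin{lemma}\label{lem:jets}
Let $S\subseteq\calP_m$ be nonempty with $|S|\le q^{m+2}$. There is $f\in S$
such that, for all but at most $64m^3\sqrt q$ values $\rho\in\F$, no other
member of $S$ is congruent to $f$ modulo $(X-\rho)^h$.
\end{lemma}

\begin{lemma}\label{lem:layers}
Let layer $l$ have direction $i$. Fix all seed coordinates except $\rho_i$. As
$\rho_i$ ranges over $\F$, each of the families $(\inn_{l,\rho})$ and
$(\out_{l,\rho})$ is $(q^{m+2},\,192m^4/\sqrt q)$-isolating.
\end{lemma}

\begin{lemma}\label{lem:nsp}
Let $k=q^{m+1}$. Every $\mu\in\R^n$ satisfies
$H_k(\mu)\le\frac12q^{-1/4}\|\mu\|_1+\|A\mu\|_1$.
\end{lemma}

\begin{lemma}\label{lem:spread}
Let $n\ge1$, $k\ge4$ and $\nu\ge3$ be integers. Let $J$ be the power of two in
$[kn,2kn)$, and let $N=J^3$. There is an integer $N\times n$ matrix $G$, with
entries of absolute value at most $n$ and computable in space
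$(\nu\log N)^{O(1)}$, such that:
\begin{enumerate}
\item[(i)] $G^TG=\sigma I$ for a positive integer $\sigma$;
\item[(ii)] each column of $G$ has at most $N/k$ nonzero entries;
\item[(iii)] if $H_k(x)\le\frac12n^{-1/\nu}\|x\|_1$, then
$H_{\delta N}(Gx)\le50\nu\,\delta^{1/\nu}\|Gx\|_1$ for every $\delta\in(0,1)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sim}}
\emph{Sizes.} A symbol has at most $3m$ pairs of polynomials, and each
polynomial has at most $mh\le8m^2$ coefficients. Thus every alphabet has at most
$q^{48m^3}$ elements. Since $L=2mT\le q$, there are at most $q^m$ blocks. Hence
\[
n\le q^{49m^3},\qquad \|\mu^\xi\|_0\le q^m .
\]
Apply Lemma~\ref{lem:spread} with $k=q^{m+1}$ and $\nu=200m^3$, and define
$\Phi,b_\xi,e_\xi,\omega$ by~\eqref{eq:phi}. Then
$q^m\le N\le8k^3n^3\le q^{154m^3}$. The matrix $A$ has at most $2qn\le N$ rows,
so $\Phi$ has at most $2N$.

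\emph{Part (a).} Suppose $\Phi x=0$ and put $\mu=G^Tx/\sigma$. The two blocks of
$\Phi$ give $x=G\mu$ and $A\mu=0$. Since $n^{1/\nu}\le q^{1/4}$,
Lemma~\ref{lem:nsp} gives $H_k(\mu)\le\frac12n^{-1/\nu}\|\mu\|_1$. By
Lemma~\ref{lem:spread}(iii),
\[
H_{\delta_mN}(x)\le50\nu\,\delta_m^{1/\nu}\|x\|_1=\tfrac1{10}\|x\|_1 .
\]

\emph{Parts (b) and (c).} From $G^TG=\sigma I$ and $A\mu^\xi=a_\xi$ we get
$\Phi e_\xi=b_\xi$ and $\omega^Te_\xi=v^T\mu^\xi=\calC(\xi)$. By
Lemma~\ref{lem:spread}(ii), $\|e_\xi\|_0\le q^mN/k=N/q$.

\emph{Part (d).} We have $\sigma\le Nn^2$. The entries of $GG^T$ are at most
$n^3$ in absolute value, and those of $AG^T$ and $e_\xi$ are at most $n^2$.
Since $n^3\le N/64$, the claim follows.

\emph{Part (e).} A row or column index of $A$ has $(m\log q)^{O(1)}$ bits, and
$m\log q\le\log N$. The maps $\alpha$, $\beta$ and $\Theta$ use only arithmetic
on polynomials of degree at most $mh$. A fingerprint is a sum of $2^m$ such
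polynomials, which can be added one at a time. The matrix products
in~\eqref{eq:phi} are accumulated in the same way. This proves the space bound.
Each entry of $b_\xi$ is either zero or $\sigma$ times the indicator that one
fingerprint has a given value, which proves the circuit bound. \qed

\subsection{Passing to Data Model~\ref{dm:pca}}\label{sec:convert}
Take an instance $(\Phi,b)$ of Data Model~\ref{dm:cs} with solution $e$. Let the
columns of $B\in\R^{N\times r}$ be a basis of $\ker\Phi$, and let $B_j\in\R^r$
be the $j$th row of $B$. Let $x_0$ be any solution of $\Phi x_0=b$. Then
$x_0=Bc+e$ for a unique $c\in\R^r$. In $\R^{r+1}$ put
\[
d=(0,1),\qquad d_j=(B_j,\,x_0(j)),\qquad \calU=\{(z,c^Tz):z\in\R^r\}.
\]
Then $d_j=u_j+e(j)d$ with $u_j=(B_j,c^TB_j)$. The vectors $u_j$ span $\calU$.
Their inner products with a direction range over the column space of $B$, which
is $\ker\Phi$. So the data follows Data Model~\ref{dm:pca} with the same
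$\delta$ and $e$.

The hyperplane $\calU$ determines $c$, and hence $e=x_0-Bc$. The list of
outliers also determines $c$. Indeed, no nonzero kernel vector is supported on
the outliers, so $c$ is the unique solution of the equations $B_j^Tc=x_0(j)$
over the inliers.

Kernel bases and solutions of linear systems over $\mathbb Q$ are computable by
uniform circuits of polynomial size and polylogarithmic
depth~\cite{BGH82,Mul87}. On the instances of Theorem~\ref{thm:sim}, the
conversion in both directions therefore takes depth and space $(\log N)^{O(1)}$
and size $O(N^{a_0})$, for an absolute constant $a_0\ge2$.

\subsection{Proof of Theorem~\ref{thm:phard}}
Let $\ell$ be the input length. A language in $\Ptime$ has logspace-uniform
Boolean circuits of polynomial size. Give each gate a fresh wire, initially
zero, and add the value of the gate to that wire modulo two~\cite{Tof80}. The
result is a reversible circuit with $\ell\le W\le\ell^{O(1)}$ and
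$T\le\ell^{O(1)}$.

Take $m=\lceil\log W\rceil$, and let $q$ be the least prime with
$\log q\ge\lceil\log\ell\rceil^{\lceil5/\eta\rceil}$. Trial division finds $q$
in polylogarithmic space. Since $\log(1/\delta_m)=O(m^3\log m)$,
condition~\eqref{eq:q} holds for large $\ell$. Theorem~\ref{thm:sim} gives an
instance with
\[
\log q\le\log N\le154m^3\log q=(\log\ell)^{O(1)} .
\]
For large $\ell$, the quantity $(\log N)^\eta\ge(\log\ell)^5$ exceeds both
$\log(1/\delta_m)$ and $154m^3$. The first comparison gives the bound on
$\delta$. The second gives $\log q\ge(\log N)^{1-\eta}$, and hence the bound on
$\|e\|_0$.

Algorithm~\ref{alg:red} decides the language with one call to the decoder. Its
other steps take polylogarithmic space, and so does the conversion in
Section~\ref{sec:convert}. All intermediate strings have quasi-polynomial
length, so these computations compose in polylogarithmic space. This proves~(i).
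The same steps have circuits of polylogarithmic depth~\cite{Bor77}, and there is
only one matrix $\Phi$ for each $\ell$. This proves~(ii). \qed

\subsection{Proof of Theorem~\ref{thm:const}}
Choose a constant $C\ge2$ from Assumption~\ref{as:seq} so large that
$m=\lceil\log C\rceil$ satisfies
\[
770\,m^3\max(a,a_0)<\zeta C .
\]
Put $\delta=\delta_m$ and $\gamma=\zeta/(1000m^3)$. Suppose that decoders of the
stated size and depth exist.

Let $\calC$ have $T$ gates and at most $C\log T$ wires, with $T$ large. Let $q$
be the least prime that is at least $(2^{12}m^5T)^4$. Then~\eqref{eq:q} holds,
and $q\le T^5$ by Bertrand's postulate. Hence $N\le T^{770m^3}$.

Implement Algorithm~\ref{alg:red} as a circuit in which $\Phi$ and $\omega$ are
hard-wired. By Theorem~\ref{thm:sim}(d,e), forming $b_\xi$ and evaluating
$\omega^Te$ take size $N(\log T)^{O(1)}$ and depth $(\log T)^{O(1)}$. For Data
Model~\ref{dm:pca}, include the conversion of Section~\ref{sec:convert}. For all
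large $T$, the resulting circuit computes $\calC$ with size
$O(N^{\max(a,a_0)})\le T^{\zeta C}$ and depth
$O(T^{0.77\zeta})+(\log T)^{O(1)}\le T^\zeta$. This contradicts
Assumption~\ref{as:seq}. \qed

\subsection{Proof of Corollary~\ref{cor:rounds}}
On the hard instances $e$ is an integer vector with $\|e\|_2\le N^{5/2}$. So
rounding $\hat e$ gives $e$. Polylogarithmically many rounds form a uniform
circuit of polylogarithmic depth, and Theorem~\ref{thm:phard}(i) gives the first
claim.

For the second claim, let one round have size $O(N^{a})$ with $a\ge2$. Take
$\delta$ and $\gamma$ from Theorem~\ref{thm:const} for the exponent $a+1$. We
may assume $\gamma\le1$. Then $N^{\gamma/2}$ rounds and the final rounding form
a circuit of size $O(N^{a+1})$ and depth $O(N^\gamma)$. Such circuits fail for
infinitely many $N$. \qed

\section{Proofs of the Lemmas}\label{sec:lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:conserve}}\\
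Removing an isolated element and using induction shows that
\begin{equation}\label{eq:expand}
\E_\rho|\pi_\rho(S)|\ge(1-\varepsilon)|S|\qquad\text{whenever }|S|\le K .
\end{equation}
First let $x$ have at most $K$ nonzero entries. Order its support
$w_1,w_2,\dots$ by decreasing $|x(w_j)|$. Call $w_j$ \emph{repeated} if
$\pi_\rho(w_j)=\pi_\rho(w_i)$ for some $i<j$, and let $x_\rho$ be the
restriction of $x$ to the repeated elements. By~\eqref{eq:expand}, the expected
number of repeated elements among the first $j$ is at most $\varepsilon j$.
Summation by parts gives $\E_\rho\|x_\rho\|_1\le\varepsilon\|x\|_1$.

The map $\pi_\rho$ is injective on the support of $x-x_\rho$, so
$H_k(\pi_\rho(x-x_\rho))=H_k(x-x_\rho)$. By the triangle inequality,
\begin{equation}\label{eq:oneblock}
\E_\rho\big|H_k(\pi_\rho x)-H_k(x)\big|\le2\,\E_\rho\|x_\rho\|_1\le2\varepsilon\|x\|_1 .
\end{equation}

Now write $\mu=x_0+x_1+\cdots$, where $x_0$ holds the $K$ largest entries in
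absolute value, $x_1$ holds the next $K$, and so on. Then $H_k(\mu)=H_k(x_0)$,
and $H_k(x_j)\le(k/K)\|x_{j-1}\|_1$ for $j\ge1$. Using~\eqref{eq:oneblock} for
each $x_j$,
\begin{align*}
\E_\rho\big|H_k(\pi_\rho\mu)-H_k(\mu)\big|
&\le\E_\rho\big|H_k(\pi_\rho x_0)-H_k(x_0)\big|+\sum_{j\ge1}\E_\rho H_k(\pi_\rho x_j)\\
&\le2\varepsilon\sum_{j\ge0}\|x_j\|_1+\sum_{j\ge1}H_k(x_j)
\le(2\varepsilon+k/K)\|\mu\|_1 .
\end{align*}
\qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lem:jets}}\\
For $Q\in\F[Y_0,\dots,Y_{h-1}]$ and $f\in\calP_m$, write
$Q[f]=Q(f,f',\dots,f^{(h-1)})\in\F[X]$. Consider the polynomials $Q$ whose
degree in each variable is at most $\lfloor\sqrt q\rfloor$. They form a space of
dimension greater than $q^{h/2}=q^{m+3}$. For each of them,
\[
\deg Q[f]\le h\sqrt q\cdot mh\le64m^3\sqrt q<q .
\]
The conditions $Q[f]=0$ for $f\in S$ thus amount to at most $q^{m+3}$
homogeneous linear equations. They have a nonzero solution, and we take one of
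least total degree.

This $Q$ is not constant. Let $Y_j$ be the last variable that occurs in it, and
write $Q_i=\partial Q/\partial Y_i$. The degree of $Q$ in $Y_j$ is below the
characteristic, so $Q_j\ne0$. By minimality, $Q_j[f]\ne0$ for some $f\in S$.
This polynomial has at most $64m^3\sqrt q$ roots. Let $\rho$ be any other
element of $\F$.

Suppose that $f+\Delta\in S$, where $\Delta\ne0$ vanishes at $\rho$ to order
exactly $t\ge h$. Then $j<t\le mh<q$, so $\Delta^{(i)}$ vanishes to order
exactly $t-i$ for each $i\le j$. Expanding $Q$ gives
\[
0=Q[f+\Delta]-Q[f]=\sum_{i\le j}Q_i[f]\,\Delta^{(i)}+E,
\]
where each term of $E$ is divisible by some $\Delta^{(i)}\Delta^{(i')}$ with
$i,i'\le j$. The term with $i=j$ vanishes to order exactly $t-j$. The terms with
$i<j$ vanish to higher order. So does $E$, because $2(t-j)>t-j$. This is a
contradiction. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lem:layers}}\\
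The value of $\beta_{i,\rho}$ determines the value of $\alpha_{i,\rho}$, and
$\Theta_\rho$ is a bijection. So a collision under any incoming or outgoing map
is a collision under $\alpha_{i,\rho}$, and it suffices to treat this family.

List $Z_{i-1}$ as $\tau_1,\dots,\tau_r$, where $r\le3m$. Let
$S_0\subseteq\Sigma_i$ be nonempty with $|S_0|\le q^{m+2}$. For $j=1,\dots,r$,
apply Lemma~\ref{lem:jets} to the set of values of $f_{\tau_j,0}$ that occur in
$S_{j-1}$. Call the resulting polynomial $f^*_j$, and let $S_j$ consist of the
members of $S_{j-1}$ with $f_{\tau_j,0}=f^*_j$. Choose $w\in S_r$.

The $r$ applications exclude at most $192m^4\sqrt q$ values of $\rho_i$. Take
any other value, and suppose that $w'\in S_0$ has the same image as $w$. Reducing
modulo $y_i=(X-\rho_i)^h$ shows that the entry $f_{\tau_j,0}$ of $w'$ is
congruent to $f^*_j$ for every $j$. By induction on $j$, we get $w'\in S_j$ for
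all $j$. So $w'$ and $w$ have the same entries $f_{\tau,0}$. They also have the
same values $f_{\tau,0}+y_if_{\tau,1}$, and $y_i\ne0$. Hence $w'=w$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lem:nsp}}\\
Let $\rho$ be uniform in $\F^m$, and define
\[
\bar H_l=\E_\rho H_k(\mu_{l,\rho}),\qquad
M_l=\E_\rho\|\mu_{l,\rho}\|_1,\qquad
R_l=\E_\rho\big\|\inn_{l+1,\rho}\,\mu_{l+1,\rho}-\out_{l,\rho}\,\mu_{l,\rho}\big\|_1 .
\]
We set $\bar H_0=M_0=0$ and take the outgoing term to be zero for $l=0$. Then
\[
\sum_{l=1}^LM_l=q^{1-m}\|\mu\|_1,\qquad \sum_{l=0}^{L-1}R_l=q^{-m}\|A\mu\|_1 .
\]
Put $\varepsilon'=385m^4/\sqrt q$, which is at least
$2\cdot192m^4/\sqrt q+1/q$. If layer $l$ has direction $i$, its block does not
change as $\rho_i$ varies. Apply Lemmas~\ref{lem:conserve}
and~\ref{lem:layers} with the other seed coordinates fixed, and then average
over them. This shows that both $\E_\rho H_k(\inn_{l,\rho}\mu_{l,\rho})$ and
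$\E_\rho H_k(\out_{l,\rho}\mu_{l,\rho})$ are within $\varepsilon'M_l$ of
$\bar H_l$. Therefore
\[
\bar H_{l+1}\le\bar H_l+\varepsilon'(M_l+M_{l+1})+R_l\qquad(0\le l<L).
\]
Summing these inequalities gives, for every $l$,
\[
\bar H_l\le2\varepsilon'q^{1-m}\|\mu\|_1+q^{-m}\|A\mu\|_1 .
\]
A set of $k$ coordinates meets each block in at most $k$ coordinates. Hence
\[
H_k(\mu)\le q^{m-1}\sum_{l=1}^L\bar H_l\le2L\varepsilon'\|\mu\|_1+\frac Lq\|A\mu\|_1 .
\]
By~\eqref{eq:q}, $L\le q$ and
$2L\varepsilon'=1540\,m^5T/\sqrt q\le\frac12q^{-1/4}$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lem:spread}}\\
Let $p=\nu/(\nu-1)\in(1,3/2]$. Identify $[J]$ with the field of order $J$, and
evaluate a uniformly random affine function at $n$ distinct points. This gives
pairwise independent variables $\theta_1,\dots,\theta_n$, each uniform on $[J]$.
Independently, let $\chi_1,\dots,\chi_n$ be the first $n$ entries of a uniformly
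random row of the $J\times J$ Walsh--Hadamard matrix. Then $\E\chi_i\chi_j=0$
for $i\ne j$. Define
\[
g_i=\chi_i\big\lfloor(n/\theta_i)^{1/p}\big\rfloor .
\]
The rows of $G$ are the vectors $g$ for the $J^3$ equally likely outcomes. The
magnitude $|g_i|$ is the largest integer $t$ with
$t^\nu\theta_i^{\nu-1}\le n^{\nu-1}$. This gives the bounds on the entries and
on the space. Orthogonality of the signs gives~(i). Since $g_i\ne0$ exactly when
$\theta_i\le n$, which has probability $n/J\le1/k$, we also get~(ii).

For~(iii), assume $x\ne0$ and scale $x$ so that $\|x\|_p^p=J/n$.

\emph{Upper tail.} For $t>0$ we have $\Pr(|g_i|\ge t)\le(n/J)t^{-p}$. Hence
$\sum_i\Pr(|g_ix(i)|\ge t)\le t^{-p}$. Let $V_t$ be the sum of those terms
$g_ix(i)$ whose absolute value is at most $t$. This truncation does not depend
on the signs, so
\[
\E V_t^2\le\int_0^t2z\cdot z^{-p}\,dz=\frac{2\,t^{2-p}}{2-p}\le4t^{2-p}.
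\]
The union bound and Markov's inequality give $\Pr(|g^Tx|>t)\le5t^{-p}$. It
follows that
\begin{equation}\label{eq:head}
\frac1NH_{\delta N}(Gx)\le\int_0^\infty\min(\delta,5t^{-p})\,dt
=\nu\,5^{1/p}\delta^{1/\nu}\le5\nu\,\delta^{1/\nu}.
\end{equation}

\emph{Lower bound on the mean.} The hypothesis on $x$ forces $n>k$. Let $S$
index the $k$ largest entries of $x$ in absolute value. By the hypothesis and
H\"older's inequality,
\[
\|x_S\|_p\le\|x_S\|_1\le\tfrac12n^{-1/\nu}\|x\|_1\le\tfrac12\|x\|_p .
\]
Thus $\sum_{i\in S}|x(i)|^p\le J/(2n)<k$. Consequently $|x(i)|<1$ for all
$i\notin S$, and $\sum_{i\notin S}|x(i)|^p\ge J/(2n)$.

For $i\notin S$, let $E_i$ be the event $\theta_i\le n|x(i)|^p$. On this event
$|g_i|\ge\lfloor1/|x(i)|\rfloor$, so $|g_ix(i)|\ge1/2$. The sum of the
probabilities of these events is
\[
\lambda=\frac1J\sum_{i\notin S}\big\lfloor n|x(i)|^p\big\rfloor
\in\Big[\frac12-\frac nJ,\ 1\Big]\subseteq\Big[\frac14,\ 1\Big].
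\]
By pairwise independence and Bonferroni's inequality, some $E_i$ occurs with
probability at least $\lambda-\lambda^2/2\ge7/32$.

For fixed real numbers $z_i$ and every $j$, orthogonality of the signs gives
\[
\E\Big|\sum_i\chi_iz_i\Big|\ge\Big|\E\,\chi_j\sum_i\chi_iz_i\Big|=|z_j| .
\]
Conditioning on $\theta_1,\dots,\theta_n$, we conclude that
\[
\frac1N\|Gx\|_1=\E|g^Tx|\ge\frac12\cdot\frac7{32}>\frac1{10}.
\]
Together with~\eqref{eq:head}, this proves~(iii). \qed

\end{document}
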